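# Three-Layer Nets with $n+o(n)$ Parameters can Memorize Training Data from Every Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge, Wang and Zhao (2019) showed that a three-layer network with $O(\sqrt n)$ neurons and about $8n$ trainable parameters can be trained to fit $n\le d^p$ randomly perturbed samples in dimension $d$, because its loss has no spurious second-order stationary points. We show that such a landscape needs almost no overparametrization. For every $\eta>0$ we give a network with $O(\sqrt n)$ neurons and $(1+\eta)n$ trainable parameters in which every second-order stationary point has zero loss, and perturbed gradient descent converges in polynomial time from every starting point. The leading constant $1$ is optimal. The result holds in every dimension and extends to worst-case distinct inputs.

## 1 Introduction

Gradient methods routinely train neural networks to fit random labels (Zhang et al., 2017). There are two kinds of explanation. A local explanation chooses a particular initialization and shows that the network stays close to its linearization there. A global explanation shows that the loss has no bad local minima anywhere, so that the initialization does not matter.

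One expects the global property to cost more parameters. Ge, Wang and Zhao (2019) proved that it costs at most a constant factor. Their network has a frozen layer of $k=2\lceil\sqrt n\rceil$ polynomial features and a trained layer of $2k+2$ quadratic neurons, which makes about $8n$ trainable weights. If $n\le d^p$ inputs are perturbed by Gaussian noise of variance $v$, they reach loss $\epsilon$ in $(n/v)^{O(p)}\epsilon^{-5/2}$ iterations, up to logarithms.

Other landscape theorems for quadratic layers cannot bring this count below $(2-o(1))n$. A quadratic form in $k$ features can fit $n$ arbitrary labels only if $\binom{k+1}{2}\ge n$, and these theorems need at least about $\min\{k,\sqrt{2n}\}$ neurons (see Section 1.2). Counting degrees of freedom, however, only forces $n$ parameters. In this paper we show that $n+o(n)$ are enough.

### 1.1 Our Results

We use the same training model as Ge et al. The first layer is frozen and chosen without looking at the samples. The second layer is quadratic, and its whole weight matrix is trained by perturbed gradient descent (PGD) on the squared loss with a regularizer.

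**Theorem 1 (Informal).** *Fix $\eta,\delta>0$. Take $n$ arbitrary inputs in any dimension $d\ge1$, perturbed by Gaussian noise of any variance $v>0$. There is a three-layer network with sinusoidal first layer, $O(\sqrt n)$ neurons and $(1+\eta)n$ trainable parameters such that, with probability $1-\delta$, the following hold for all labels in $[-1,1]$.*

1. *Every second-order stationary point of the unregularized loss has zero loss.*
2. *From any starting point $\theta_0$, PGD reaches loss $\epsilon$ in $(n+\|\theta_0\|)^{O(1)}\epsilon^{-2}\log^4(2/\epsilon)$ iterations.*

*With a different first-layer activation, the same holds for any $n$ distinct inputs, without perturbation.*

The formal version is Theorem 5. It allows $\eta$ to decrease with $n$, down to $n+3n^{9/10}$ parameters, at the price of a wider frozen layer. Fewer than $n$ parameters never suffice (Proposition 1). Besides making the parameter count optimal, the theorem removes the restriction $n\le d^p$. The exponent in the running time is an absolute constant, and $v$ affects only the scale of the frozen weights.

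The architecture differs from that of Ge et al. in three ways. The first layer is structured, the quadratic neurons all have positive output weight, and the second layer has one additional linear neuron. For worst-case inputs, the first-layer activations are $\cos(\exp t)$ and $\sin(\exp t)$.

Our second result keeps polynomial activations and the assumptions of Ge et al. It uses a random regularizer, and makes no claim about the unregularized landscape.

**Theorem 2 (Informal).** *Fix $p$ and $\eta>0$. For $n\le d^p$ perturbed inputs, there is a three-layer network with polynomial activations of constant degree, $O(\sqrt n)$ neurons and $(1+\eta)n$ trainable parameters, which PGD fits to any bounded labels in polynomial time from any starting point.*

The formal version is Theorem 6. Both results use the same idea. We split the features into a large *base* and a small set of *gates*. The products of a base feature with a gate span all label vectors, while the products of two base features span a space of small dimension. We show that the quadratic layer then needs only about as many neurons as there are gates. So almost every trained weight corresponds to one useful product.

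### 1.2 Related Works

**Neural Tangent Kernel.** Local analyses reach a nearly linear number of parameters on random inputs. Daniely (2020) treats Gaussian inputs with random binary labels. Montanari and Zhong (2022) treat two-layer networks on spherical inputs, and Bombari et al. (2022) treat deep networks with $\tilde O(\sqrt n)$ neurons. These results lose polylogarithmic factors and need a prescribed initialization.

**Memorization Capacity.** Small interpolating networks are known to exist for many activations (Yun et al., 2019; Bubeck et al., 2020; Madden and Thrampoulidis, 2024). For discrete labels, deep networks need far fewer than $n$ parameters (Vardi et al., 2022). These results do not say that a gradient method finds the weights.

**Quadratic Networks.** On $k$-dimensional inputs, Soltanolkotabi et al. (2019) obtain a benign landscape with $2k$ quadratic neurons. Kazemipour et al. (2020) reduce this to $k$ by using the squared norm of the input as a regressor, which we also do in Theorem 6. Du and Lee (2018) use $r$ neurons with $\binom{r+1}{2}>n$, together with a random quadratic regularizer. We use about $\sqrt{\eta n}$ trained neurons.

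The closest work is Ge et al. (2019). From it we take the residual matrix $M$, the rank-one test directions, the argument that PGD stays in a sublevel set, and the use of leave-one-out distances with polynomial anti-concentration.

**Low-Rank Factorizations.** The principle that a rank-deficient local minimum is globally optimal is due to Burer and Monteiro (2005). For $n$ constraints, rank about $\sqrt{2n}$ suffices for generic costs (Boumal et al., 2016), and is necessary in general (Waldspurger and Waters, 2020). Bhojanapalli et al. (2018) and Cifuentes and Moitra (2019) give quantitative versions. Our Lemma 3 is an estimate of their type, which we apply to one block of the matrix.

Legat et al. (2023) showed that much smaller rank suffices for univariate sums of squares, where products span a small space. The null-direction argument in Lemma 1 is modeled on the analysis of linear networks (Kawaguchi, 2016).

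## 2 Preliminaries

This section fixes the notation, the networks and the training algorithm.

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. Parameters $\theta=(W,u)$ are regarded as vectors. Exponents written $O(1)$ are absolute constants.

### 2.2 Network Architectures

**Two-layer network.** Sample $j$ is described by *base features* $a_j\in\mathbb R^{k_0}$, *gate features* $b_j\in\mathbb R^{k_1}$ and *side features* $\phi_j\in\mathbb R^m$. Put $k=k_0+k_1$ and $z_j=(a_j,b_j)\in\mathbb R^k$. The trainable parameters are $W=[w_1,\dots,w_r]\in\mathbb R^{k\times r}$ and $u\in\mathbb R^m$. The outputs and the loss are
$$F_j(\theta)=\frac12\sum_{i=1}^r(w_i^\top z_j)^2+u^\top\phi_j,\qquad f(\theta)=\frac12\sum_{j=1}^n\big(F_j(\theta)-y_j\big)^2 .$$
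We do not divide by $n$, so our bounds also hold for the averaged loss. The residual is $e=F(\theta)-y$.

Let $\Phi\in\mathbb R^{n\times m}$ have rows $\phi_j^\top$. For $c\in\mathbb R^n$ define
$$M(c)=\sum_j c_jz_jz_j^\top .$$
The subscripts $0$ and $1$ select base and gate coordinates. Thus $M_{00}(c)=\sum_jc_ja_ja_j^\top$ and $M_{01}(c)=\sum_jc_ja_jb_j^\top$, and $W$ has row blocks $W_0$ and $W_1$.

**Three-layer network.** A frozen layer computes the features from the input, and the network above is applied to them. Section 4 gives two choices for this layer. There are $kr+m$ trainable parameters.

### 2.3 Second-order stationary points and the training algorithm

A point is *second-order stationary* if its gradient is zero and its Hessian is positive semidefinite. Every local minimum has this property.

**Definition 1.** Let $g$ have a $\rho$-Lipschitz Hessian. A point $\theta$ is *$\epsilon'$-second-order stationary* if $\|\nabla g(\theta)\|\le\epsilon'$ and $\nabla^2g(\theta)\succeq-\sqrt{\rho\epsilon'}\,I$.

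**Theorem 3 (Jin et al., 2017, Theorem 3).** *Let $g:\mathbb R^N\to[0,\infty)$ have an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. Let $\epsilon'\le\ell^2/\rho$ and $G\ge g(\theta_0)$. With probability $1-\delta$, PGD started at $\theta_0$ returns an $\epsilon'$-second-order stationary point, and its number of iterations is*
$$O\Big(\frac{\ell G}{\epsilon'^2}\log^4\frac{N\ell G}{\epsilon'^2\delta}\Big).$$

We also use the following facts about the algorithm. It takes gradient steps with step size at most $1/\ell$. At some points where the gradient has norm at most $\epsilon'$, it adds a random vector of norm at most $\epsilon'/\ell$. It then makes a fixed number of gradient steps. It continues only if the value has dropped below the value before the perturbation. Otherwise it returns the unperturbed point.

## 3 Warm-up: Two-layer Net on Structured Features

In this section the features are deterministic. We give conditions under which the width $r$ can be close to the number of gates, however large the base is. The proofs are in Appendix B.

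**Definition 2.** Let $K\ge\max\{2,n,k,m,r\}$. The features are *$K$-regular* if $\|z_j\|,\|\phi_j\|\le K$ for all $j$, and for all $c\in\mathbb R^n$ and $u\in\mathbb R^m$,
$$\|c\|\le K\big(\|M_{01}(c)\|_F+\|\Phi^\top c\|\big),\tag{R1}$$
$$|\operatorname{tr}M(c)|\le K\|\Phi^\top c\|,\qquad \|u\|\le K\|\Phi u\|.\tag{R2}$$
They are *$K$-closed* if in addition, for all $c$,
$$\|M_{00}(c)\|\le K\|\Phi^\top c\|.\tag{R3}$$

Condition (R1) says that the base–gate products and the side features span all label vectors. Condition (R3) says that a product of two base features is a linear combination of side features.

### 3.1 Optimization landscape

**Lemma 1 (Optimization Landscape).** *Suppose the features are $K$-closed and $r\ge k_1+1$. Then for every $y\in\mathbb R^n$, every second-order stationary point of $f$ has $f=0$.*

Since $r>k_1$, some combination of the neurons ignores the gates. If we move this combination within the base, the linear neuron can cancel the change. This gives directions of zero curvature. Such directions must lie in the kernel of a positive semidefinite Hessian, and this forces $M_{01}(e)=0$.

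### 3.2 Training the two-layer net

To bound the running time we must handle approximate stationary points and keep the iterates bounded. Let $C$ be a symmetric matrix with $I\preceq C\preceq3I$, and let $\gamma\in(0,1]$. We run PGD on
$$g(\theta)=f(\theta)+\gamma Q+(Q-R)_+^4,\qquad Q=\tfrac12\langle W,CW\rangle,\qquad R=12K^3 .$$
For $C=I$, the term $\gamma Q$ is ordinary weight decay. The last term bounds $W$ independently of $\gamma$, which improves the dependence on $\epsilon$. The effective weight decay at $\theta$ is
$$\Gamma=\gamma+4(Q-R)_+^3\ \ge\ \gamma .$$

We first show that a small gradient makes $W$ nearly rank-deficient.

**Lemma 2.** *Suppose $r\ge k_1+q$ and $M_{00}(e)+\Gamma C_{00}$ has fewer than $q$ singular values below $s>0$. Then $\|W\beta\|\le\|\nabla g(\theta)\|/s$ for some unit vector $\beta\in\mathbb R^r$.*

Under (R3), the matrix $M_{00}(e)$ is small whenever the gradient is, so we can take $q=1$. Without (R3), we choose $C$ at random.

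**Lemma 3.** *Let $C-2I$ be symmetric, with independent entries on and above the diagonal that are uniform on $[-1/k,1/k]$. Let $\mathcal T$ be a fixed linear space of symmetric $k_0\times k_0$ matrices, of dimension at most $D$, where $D\ge1$. Let $H\ge1$ and*
$$q=\lceil\sqrt{8D}\,\rceil,\qquad \tau=(48HK^{17})^{-1/3}.$$
*With probability at least $1-1/K$, for every $T\in\mathcal T$ with $\|T\|\le H$, the matrix $C_{00}+T$ has fewer than $q$ singular values below $\tau$.*

Next we show that nearly rank-deficient points that are approximately second-order stationary fit the data. Assume $|y_j|\le1$. Fix $G=K^{O(1)}$ that bounds $g$ on the ball $\|\theta\|\le K$, for all admissible $\gamma$ and $C$. Let $\Omega=\{\theta:g(\theta)\le G+3\}$.

**Lemma 4.** *Suppose the features are $K$-regular. Let $\theta\in\Omega$ satisfy $\|\nabla g(\theta)\|\le\gamma$, $\nabla^2g(\theta)\succeq-\gamma I$, and $\|W\beta\|^2\le\gamma$ for some unit vector $\beta$. Then $\|e\|\le K^{O(1)}\gamma$.*

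Together with Theorem 3, these lemmas give the training guarantee.

**Theorem 4 (Main theorem for the two-layer net).** *Let the features be $K$-regular, $|y_j|\le1$, $\|\theta_0\|\le K$ and $\epsilon\in(0,1)$. Suppose one of the following holds.*

*(a) The features are $K$-closed, $r\ge k_1+1$, and $C=I$.*

*(b) The space $\{M_{00}(c):c\in\mathbb R^n\}$ has dimension at most $D$, where $D\ge1$. Also $r\ge k_1+\lceil\sqrt{8D}\,\rceil$, and $C$ is drawn as in Lemma 3.*

*Then $\gamma$ and the parameters of PGD can be chosen, depending only on $K$ and $\epsilon$, so that the following holds with probability at least $1-2/K$. PGD on $g$, started at $\theta_0$, returns a point with $f\le\epsilon$ within $K^{O(1)}\epsilon^{-2}\log^4(2/\epsilon)$ iterations.*

## 4 Three-Layer Net at the Interpolation Threshold

We now build first layers that satisfy Definition 2 with $k_0k_1\approx n$, $k_1\ll k_0$ and $m\ll n$. The proofs are in Appendix C.

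For a finite set $A$ of positive integers and $t\in\mathbb R/\mathbb Z$, let
$$\psi_A(t)=\sqrt2\,(\cos2\pi\alpha t,\ \sin2\pi\alpha t)_{\alpha\in A}\in\mathbb R^{2|A|}.$$
We use two kinds of frequency sets. Intervals have few pairwise sums, which gives (R3). The sets $A_N=\{2Ni^2+i:i\in[N]\}$ have distinct pairwise sums, which helps to prove (R1). Given $\eta$ and $\delta$, put
$$k_1=2\Big\lceil\frac{\sqrt{\eta n}}2\Big\rceil,\qquad k_0=2\Big\lceil\frac{(1+\eta)n}{2k_1}\Big\rceil,\qquad k_2=2\Big\lceil\frac{3000\,k_0}{\eta^2\delta}\Big\rceil,\qquad r=k_1+1 .$$
Each sample will have three phases $t_j,t'_j,t''_j$. Its features are
$$a_j=\psi_{[k_0/2]}(t_j),\qquad b_j=\psi_{A_{k_1/2}}(t'_j),\qquad \phi_j=\big(1,\ \psi_{[k_0]}(t_j),\ \psi_{A_{k_2/2}}(t''_j)\big),\tag{1}$$
so $m=1+2k_0+k_2$. We first consider ideal phases.

**Lemma 5.** *Let $n$ exceed an absolute constant, and let $\eta,\delta\in[n^{-1/10},1/2]$. Suppose the $3n$ phases are independent and uniform. With probability at least $1-\delta/2$, for all $c$ and $u$,*
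$$\|c\|\le n^2\big(\|M_{01}(c)\|_F+\|\Phi^\top c\|\big),\qquad \|\Phi u\|\ge\|u\| .$$

Since $k_0k_1$ is only about $(1+\eta)n$, the proof cannot lose even a constant factor in the dimension. We use rotation invariance and the Efron–Stein inequality to show that, on average, all but $O(k_0/\eta^2)$ of the vectors $a_j\otimes b_j$ are far from the span of the others. The last block of side features handles the exceptions.

The network computes the phases from one scalar function $h$ of the input. Let $L=n^{10}$ and
$$t_j=Lh_j,\qquad t'_j=L^2h_j,\qquad t''_j=L^3h_j\pmod 1,\tag{2}$$
where $h_j$ is the value of $h$ on sample $j$. We consider two settings.

**Smoothed inputs.** The inputs are $\bar x_j=x_j+\tilde x_j$, where $x_j\in\mathbb R^d$ are arbitrary and $\tilde x_j\sim\mathcal N(0,vI)$ are independent. Let $h(x)$ be the first coordinate of $x$ divided by $\sqrt v$. Every feature is then a neuron with activation $\sqrt2\sin t$, with one nonzero weight of size at most $n^{O(1)}/\sqrt v$ and a bias. The constant feature is the bias of the linear neuron.

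**Worst-case inputs.** The inputs satisfy $\|x_j\|\le1$ and $\|x_i-x_j\|\ge\Delta>0$ for $i\ne j$. Draw $\omega\sim\mathcal N(0,I_d)$ and, independently, $\zeta$ uniform on $[1,2]$. Let
$$h(x)=\zeta\exp\big(\kappa(\omega^\top x+n)\big),\qquad\kappa=3n^3(\ln L)/\Delta .$$
Every nonconstant feature is then a neuron with activation $\sqrt2\cos(\exp t)$ or $\sqrt2\sin(\exp t)$. All these neurons have weight vector $\kappa\omega$, and differ in their biases. Evaluating them numerically takes $n^{O(1)}/\Delta$ bits of precision. This is done once, before training.

In both settings the phases are close to independent. This is a form of the classical near-independence of lacunary sequences (Salem and Zygmund, 1947).

**Lemma 6.** *Let $X$ be a real random variable such that, for every $s$, the laws of $X$ and $X+s$ are at total variation distance at most $|s|$. Let $\lambda_1,\dots,\lambda_N$ satisfy $\lambda_1\ge L\ge2$ and $\lambda_{i+1}\ge L\lambda_i$. Then $X$ can be coupled with independent uniform $U_1,\dots,U_N\in\mathbb R/\mathbb Z$ so that, with probability at least $1-2/L$, every $\lambda_iX$ is within $2/L$ of $U_i$ modulo $1$.*

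We can now state the main result.

**Theorem 5 (Main theorem for the three-layer net).** *Let $n$ exceed an absolute constant, let $d\ge1$, and let $\eta,\delta\in[n^{-1/10},1/2]$. The network given by (1) and (2) has $O(\sqrt n\,\eta^{-5/2}\delta^{-1})$ frozen neurons, at most $\sqrt{\eta n}+3$ quadratic neurons, one linear neuron, and at most $(1+3\eta)n$ trainable parameters.*

*In either setting, with probability at least $1-\delta$ over the noise or over $(\omega,\zeta)$, both statements below hold.*

1. *For every $y\in\mathbb R^n$, every second-order stationary point of $f$ has $f=0$.*
2. *For every $y\in[-1,1]^n$, every $\theta_0$ and every $\epsilon\in(0,1)$, PGD on $g$ with $C=I$ returns a point with $f\le\epsilon$ within*
$$(n+\|\theta_0\|)^{O(1)}\,\epsilon^{-2}\log^4(2/\epsilon)$$
*iterations, with probability at least $1-1/n$ over its own randomness.*

Polynomials of constant degree also have a small product space. There are about $\nu^P/P!$ independent forms of degree $P$ in $\nu$ variables, and their products span only about $\nu^{2P}/(2P)!$ dimensions. This saves a factor $\binom{2P}{P}$, which is enough for case (b) of Theorem 4.

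Here we use the single side feature $\phi_j=\|z_j\|^2$. It is computed by $k$ fixed quadratic neurons that share one trainable output weight.

**Theorem 6.** *Fix an integer $p\ge1$ and $\eta\in(0,1/2]$, and let $P=\max\{p,\lceil\log_2(8/\eta^4)\rceil\}$. Let $n\le d^p$ be sufficiently large in terms of $p$ and $\eta$. Consider smoothed inputs with $\|x_j\|\le1$ and $0<v\le1$.*

*There is a three-layer network with $k\le2\sqrt{n/\eta}$ first-layer neurons of activation $t^P$, at most $2\sqrt{\eta n}$ trained quadratic neurons, and at most $(1+3\eta)n$ trainable parameters, with the following property. For every $y\in[-1,1]^n$, every $\theta_0$ and every $\epsilon\in(0,1)$, with probability $1-O(1/n)$, PGD on $g$ with $C$ as in Lemma 3 returns a point with $f\le\epsilon$. Its number of iterations is at most*
$$\big((n/v)^P+\|\theta_0\|\big)^{O(1)}\,\epsilon^{-2}\log^4(2/\epsilon).$$

Finally, the leading constant cannot be lowered.

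**Proposition 1.** *Suppose the $n$ outputs of a network are fixed polynomials in fewer than $n$ trainable parameters. Then $\inf f>0$ for almost every $y$.*

*Proof.* The outputs are algebraically dependent. So the output vector lies in the zero set of a nonzero polynomial, which is closed and has measure zero. ∎

In particular $kr+m\ge n$ is necessary, so networks of this form also need $\Omega(\sqrt n)$ neurons.

## 5 Conclusion

A three-layer network with $O(\sqrt n)$ neurons can have a benign landscape, and be trainable from any starting point, with essentially no more parameters than it needs to represent the labels. Our first layers are designed for this purpose. We do not know whether a dense Gaussian first layer can achieve the same, or whether plain sinusoids can handle worst-case inputs. We have not optimized the exponents in the running time, and we make no claim about generalization.

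## Appendix A: Gradient and Hessian of the Objectives

The derivative of the outputs in a direction $\pi=(V,\dot u)$ is
$$(J\pi)_j=z_j^\top WV^\top z_j+\dot u^\top\phi_j .$$
With a second direction $\pi'=(V',\dot u')$, we have
$$\nabla_Wf=M(e)W,\qquad\nabla_uf=\Phi^\top e,\qquad\nabla^2f(\pi,\pi')=\langle J\pi,J\pi'\rangle+\langle V,M(e)V'\rangle.\tag{3}$$
The function $g$ is three times continuously differentiable, and
$$\nabla_Wg=(M(e)+\Gamma C)W,\qquad\nabla_ug=\Phi^\top e,\tag{4}$$
$$\nabla^2g(\pi,\pi)=\|J\pi\|^2+\langle V,(M(e)+\Gamma C)V\rangle+12(Q-R)_+^2\langle V,CW\rangle^2.\tag{5}$$
Since $J(W/2,u)=F(\theta)=e+y$, we also have
$$\langle\nabla g,(W/2,u)\rangle=\|e\|^2+\langle e,y\rangle+\Gamma Q.\tag{6}$$

Suppose the features are $K$-regular and $\theta\in\Omega$. The terms of $g$ are nonnegative, so $\|e\|$ and $Q$ are at most $K^{O(1)}$. Hence $\|W\|_F^2\le2Q\le K^{O(1)}$. This bounds $\Phi u=e+y-(\frac12\|W^\top z_j\|^2)_j$, and (R2) then bounds $u$. Therefore, on $\Omega$,
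$$\|\theta\|,\ \ Q,\ \ \|M(e)\|,\ \ \|\nabla g\|,\ \ \|\nabla^2g\|,\ \ \|\nabla^3g\|\ \le\ K^{O(1)}.\tag{7}$$
These bounds do not depend on $\gamma$ or $C$.

## Appendix B: Omitted Proofs for Section 3

### B.1 Optimization landscape

*Proof of Lemma 1.* By (3), $\Phi^\top e=0$. So $M_{00}(e)=0$ by (R3). Since $r>k_1$, there is a unit vector $\beta$ with $W_1\beta=0$.

Fix $\xi\in\mathbb R^{k_0}$ and let $V=\binom{\xi}{0}\beta^\top$. The vector $J(V,0)$ has entries $(a_j^\top W_0\beta)(a_j^\top\xi)$. Its inner product with any $c$ is $\xi^\top M_{00}(c)W_0\beta$. By (R3), this vanishes for $c\in\ker\Phi^\top$. So $J(V,0)$ lies in the range of $\Phi$, and we can choose $\dot u$ such that $\pi=(V,\dot u)$ satisfies $J\pi=0$. Then
$$\nabla^2f(\pi,\pi)=\xi^\top M_{00}(e)\xi=0 .$$
The Hessian is positive semidefinite, so $\nabla^2f(\pi,\pi')=0$ for every $\pi'$. Taking $\pi'=\big(\binom{0}{\xi'}\beta^\top,0\big)$ in (3) gives $\xi^\top M_{01}(e)\xi'=0$. Since $\xi$ and $\xi'$ are arbitrary, $M_{01}(e)=0$. Now (R1) gives $e=0$. ∎

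### B.2 Training guarantee

*Proof of Lemma 2.* Let $S=M_{00}(e)+\Gamma C_{00}$. Require that $W_1\beta=0$, and that $W_0\beta$ be orthogonal to the eigenvectors of $S$ whose eigenvalues have modulus below $s$. These are at most $k_1+q-1<r$ linear conditions, so a unit vector $\beta$ satisfies them.

By (4), the base coordinates of $(\nabla_Wg)\beta$ form the vector $SW_0\beta$. Hence
$$\|\nabla g\|\ge\|SW_0\beta\|\ge s\|W_0\beta\|=s\|W\beta\|.\qquad∎$$

*Proof of Lemma 3.* We may assume $q\le k_0$. First fix $T$, and suppose $S=C_{00}+T$ has $q$ singular values at most $2\tau$. Let $U\in\mathbb R^{k_0\times q}$ hold corresponding orthonormal eigenvectors.

Choose a set $\mathcal I$ of $q$ rows that maximizes $|\det U_{\mathcal I}|$, and put $Y=UU_{\mathcal I}^{-1}$. By Cramer's rule, the entries of $Y$ are at most $1$ in modulus. The columns of $Y$ lie in the range of $U$, so
$$Y_{\mathcal I}=I_q,\qquad\|Y\|\le k,\qquad\|SY\|\le2k\tau.\tag{8}$$

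Now fix $\mathcal I$ and condition on the entries of $S$ outside $\mathcal I\times\mathcal I$. Suppose two possible values $S,S'$ satisfy (8) with matrices $Y,Y'$. Then
$$\|S_{\mathcal I\mathcal I}-S'_{\mathcal I\mathcal I}\|=\|Y'^\top(S-S')Y\|\le4k^2\tau .$$
So (8) confines each of the $q(q+1)/2\ge4D$ remaining independent entries to an interval of length $4k^2\tau$. Each entry lands in its interval with probability at most $2k^3\tau$. There are at most $k^q$ sets $\mathcal I$, and $2K^4\tau\le1$. The probability for a fixed $T$ is therefore at most
$$k^q(2k^3\tau)^{q(q+1)/2}\le(2K^4\tau)^{4D}.$$

The ball of radius $H$ in $\mathcal T$ has a $\tau$-net in spectral norm of size at most $(3H/\tau)^D$. Moving to the nearest net point changes each singular value by at most $\tau$. The total failure probability is at most $(48HK^{16}\tau^3)^D=K^{-D}\le1/K$. ∎

*Proof of Lemma 4.* Apply (5) to $\pi=(\xi\beta^\top,0)$, where $\xi\in\mathbb R^k$ is a unit vector. We have
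$$\|J\pi\|^2=\sum_j(z_j^\top W\beta)^2(z_j^\top\xi)^2\le K^5\gamma,\qquad\langle\xi\beta^\top,CW\rangle^2\le9\gamma .$$
Using (7) and $\nabla^2g\succeq-\gamma I$, we get $M(e)+\Gamma C\succeq-K^{O(1)}\gamma I$. So all eigenvalues of $M(e)$ are at least $-\mu$, where $\mu=3\Gamma+K^{O(1)}\gamma$.

By (4) and (R2), $\|\Phi^\top e\|\le\gamma$ and $|\operatorname{tr}M(e)|\le K\gamma$. The absolute values of the eigenvalues of $M(e)$ therefore sum to at most $K\gamma+2k\mu$. This sum bounds $\|M_{01}(e)\|_F$, so (R1) gives
$$\|e\|\le6K^2\Gamma+K^{O(1)}\gamma.\tag{9}$$

If $Q\le R$, then $\Gamma=\gamma$ and we are done. Otherwise (6), (7) and $\|y\|\le K$ give
$$\Gamma R\le\Gamma Q\le K\|e\|+K^{O(1)}\gamma .$$
Since $R=12K^3$, this says $6K^2\Gamma\le\|e\|/2+K^{O(1)}\gamma$. Substituting in (9) completes the proof. ∎

*Proof of Theorem 4.* We first make Theorem 3 applicable. Let $\chi$ be a smooth nondecreasing function that is the identity on $(-\infty,G+2]$ and constant on $[G+3,\infty)$, with its first three derivatives bounded by an absolute constant. Let $\tilde g=\chi\circ g$. By (7), there is $\Lambda=K^{O(1)}\ge2$, independent of $\gamma$ and $C$, such that $\tilde g$ has a $\Lambda$-Lipschitz gradient and Hessian everywhere, and $\|M(e)\|\le\Lambda$ on $\Omega$.

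Run PGD on $\tilde g$ with $\ell=\rho=\Lambda$, failure probability $1/K$, and $\epsilon'=\gamma^2/K^{c_1}$. Here $c_1$ is a large absolute constant with $K^{c_1}\ge2K\Lambda$.

Gradient steps do not increase $\tilde g$. A perturbation increases it by at most $\frac32\epsilon'^2/\Lambda\le1$, and this increase is undone before any further perturbation. So every iterate has $\tilde g\le G+1$. Near such points $\tilde g=g$, so the run is also a run of PGD on $g$. With probability $1-1/K$ it returns $\theta\in\Omega$ with
$$\|\nabla g(\theta)\|\le\epsilon'\le\gamma,\qquad\nabla^2g(\theta)\succeq-\sqrt{\Lambda\epsilon'}\,I\succeq-\gamma I .$$

In case (a), (R3) gives $\|M_{00}(e)\|\le K\epsilon'\le\gamma/2$. So Lemma 2 applies with $q=1$ and $s=\gamma/2$.

In case (b), apply Lemma 3 to $\mathcal T=\{M_{00}(c):c\in\mathbb R^n\}$ with $H=\Lambda/\gamma$. Its conclusion holds for all $T$ at once, and in particular for $T=M_{00}(e)/\Gamma$. So, except with probability $1/K$, Lemma 2 applies with $q=\lceil\sqrt{8D}\,\rceil$ and $s=\gamma\tau=\gamma^{4/3}/K^{O(1)}$.

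In both cases $s\ge\gamma^{3/2}/K^{O(1)}$, with an exponent that does not depend on $c_1$. For large $c_1$ we obtain a unit vector $\beta$ with $\|W\beta\|\le\epsilon'/s\le\sqrt\gamma$. Lemma 4 then gives $\|e\|\le K^{c_2}\gamma$ for an absolute constant $c_2$.

Choose $\gamma=\sqrt\epsilon/K^{c_2}$. Then $f(\theta)\le\epsilon$ and $\epsilon'=\epsilon/K^{O(1)}$, and Theorem 3 gives the number of iterations. ∎

## Appendix C: Omitted Proofs for Section 4

### C.1 Preliminaries

**Leave-one-out distance.** If $\xi_j$ is at distance at least $\sigma$ from the span of the other vectors $\xi_l$, then for all coefficients $c_l$,
$$\sigma|c_j|\le\Big\|\sum_lc_l\xi_l\Big\|.\tag{10}$$
This follows by projecting onto the orthogonal complement of that span. For $\xi_l=a_l\otimes b_l$, the right side equals $\|M_{01}(c)\|_F$.

**Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). Let $X$ and $X_1,X_2,\dots$ be square-integrable functions of finitely many independent variables, where $X_l$ does not depend on the $l$-th variable. Then $\operatorname{Var}X\le\sum_l\mathbb E(X-X_l)^2$.

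**Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $\phi_1,\dots,\phi_n\in\mathbb R^m$ be independent, with $\mathbb E\phi_j\phi_j^\top=I$ and $\|\phi_j\|^2\le m$. Then $\sum_j\phi_j\phi_j^\top\succeq\frac n2I$, except with probability at most $m\exp(-n/(8m))$.

**Anti-concentration** (Carbery and Wright, 2001). Let $Y$ be a nonzero polynomial of degree at most $N$ in independent standard Gaussians. For $s>0$, we have $\Pr\big[|Y|\le s(\mathbb EY^2)^{1/2}\big]\le O(N)s^{1/N}$.

**Trigonometric features.** We have $\|\psi_A(t)\|^2=2|A|$ for all $t$, and $\mathbb E\psi_A(t)\psi_A(t)^\top=I$ for uniform $t$. Also $\psi_A(t+s)=O_s\psi_A(t)$ for an orthogonal matrix $O_s$ that does not depend on $t$. The next lemma is the standard fourth-moment computation for sets with distinct pairwise sums (see Rudin, 1960).

**Lemma 7.** *Let $t$ be uniform and $\psi=\psi_{A_N}(t)$. If $0\preceq B\preceq I$ and $B\ne0$, then*
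$$\Pr\big[\psi^\top B\psi<\tfrac12\operatorname{tr}B\big]\le\frac{16}{\operatorname{tr}B}.$$

*Proof.* A sum of two elements of $A_N$ has the form $2N(i^2+i'^2)+(i+i')$. Its residue modulo $2N$ determines $i+i'\in[2,2N]$. The sum then determines $i^2+i'^2$, and hence $\{i,i'\}$.

It follows that a nonzero integer has at most four representations as $\alpha'-\alpha$ with $\alpha,\alpha'\in A_N\cup(-A_N)$. There is at most one with both terms positive, at most one with both negative, and at most two with opposite signs.

A unitary change of basis turns $\psi$ into $(\exp(2\pi\mathrm i\alpha t))_{\alpha\in\pm A_N}$. Thus
$$\psi^\top B\psi=\sum_{\alpha,\alpha'}B'_{\alpha\alpha'}\exp\big(2\pi\mathrm i(\alpha'-\alpha)t\big),$$
where $B'$ is unitarily similar to $B$. The mean is $\operatorname{tr}B$. By Parseval's identity and Cauchy–Schwarz, the variance is at most $4\|B\|_F^2\le4\operatorname{tr}B$. Chebyshev's inequality finishes the proof. ∎

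### C.2 Proof of Theorem 5

Since $\eta,\delta\ge n^{-1/10}$, the dimensions satisfy
$$k_0=O(\sqrt{n/\eta}),\qquad m=O(\sqrt n\,\eta^{-5/2}\delta^{-1})=O(\eta\,n^{19/20}).\tag{11}$$
In particular $k,m\le n$ for large $n$.

*Proof of Lemma 5.* Let $\xi_j=a_j\otimes b_j$. Let $\Pi_j$ be the orthogonal projection onto the orthogonal complement of $\operatorname{span}\{\xi_l:l\ne j\}$. Since $k_0k_1\ge(1+\eta)n$,
$$\operatorname{tr}\Pi_j\ge k_0k_1-n\ge\eta k_0k_1/2 .$$
Call $j$ *bad* if $\|\Pi_j\xi_j\|<1$.

**Step 1: few samples are bad.** For a fixed phase $t$, define
$$E_t=k_0^{-1/2}\,\psi_{[k_0/2]}(t)\otimes I_{k_1}\in\mathbb R^{k_0k_1\times k_1}.$$
Its columns are orthonormal, and $\int_0^1E_tE_t^\top\,dt=I/k_0$.

Fix $j$. For $l\neq j$, let $\Pi_{jl}$ be defined like $\Pi_j$, with $\xi_l$ omitted as well. Put
$$X(t)=\operatorname{tr}(E_t^\top\Pi_jE_t),\qquad X_l(t)=\operatorname{tr}(E_t^\top\Pi_{jl}E_t).$$
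Adding a constant $s$ to all the phases $t_i$ preserves their joint law. It conjugates these projections by $O_s\otimes I$, and so replaces $X(t)$ and $X_l(t)$ by $X(t-s)$ and $X_l(t-s)$. Their expectations therefore do not depend on $t$. Averaging over $t$ gives
$$\mathbb EX(t)=\frac{\mathbb E\operatorname{tr}\Pi_j}{k_0}\ge\frac{\eta k_1}2,\qquad\mathbb E\big[X_l(t)-X(t)\big]=\frac{\mathbb E\operatorname{tr}(\Pi_{jl}-\Pi_j)}{k_0}\le\frac1{k_0}.$$
The last inequality holds because $\Pi_{jl}-\Pi_j$ is an orthogonal projection of rank at most one. For the same reason, $0\le X_l(t)-X(t)\le1$.

The Efron–Stein inequality now gives $\operatorname{Var}X(t)\le n/k_0\le k_1$. Since $t_j$ is independent of $\Pi_j$, Chebyshev's inequality yields
$$\Pr\big[X(t_j)<\eta k_1/4\big]\le\frac{16}{\eta^2k_1}.$$

Condition on $\Pi_j$ and $t_j$, with $X(t_j)\ge\eta k_1/4$. We have $\|\Pi_j\xi_j\|^2=k_0\,b_j^\top Bb_j$, where $B=E_{t_j}^\top\Pi_jE_{t_j}$ satisfies $0\preceq B\preceq I$ and $\operatorname{tr}B=X(t_j)$. By Lemma 7, $\|\Pi_j\xi_j\|^2\ge\eta k_0k_1/8\ge1$, except with probability $64/(\eta k_1)$.

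So each sample is bad with probability at most $80/(\eta^2k_1)$. The set $\mathcal B$ of bad samples satisfies
$$\mathbb E|\mathcal B|\le80k_0/\eta^2 .$$

**Step 2: the side features separate the bad samples.** Let $\psi_j=\psi_{A_{k_2/2}}(t''_j)\in\mathbb R^{k_2}$. These vectors are independent of $\mathcal B$. Condition on $\mathcal B$, and suppose $|\mathcal B|\le k_2/2$.

For $j\in\mathcal B$, apply Lemma 7 to the projection onto the orthogonal complement of $\operatorname{span}\{\psi_l:l\in\mathcal B\setminus\{j\}\}$. This projection has trace at least $k_2/2$. So $\psi_j$ is at distance at least $1$ from that span, except with probability $32/k_2$.

By Markov's inequality and a union bound, this holds for all $j\in\mathcal B$, except with probability at most
$$\frac{2\,\mathbb E|\mathcal B|}{k_2}+\frac{32\,\mathbb E|\mathcal B|}{k_2}\le\frac{2720\,k_0}{\eta^2k_2}\le0.46\,\delta .$$

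**Step 3: conclusion.** On this event, (10) gives $|c_j|\le\|M_{01}(c)\|_F$ for $j\notin\mathcal B$. For $j\in\mathcal B$, it gives
$$|c_j|\le\Big\|\sum_{l\in\mathcal B}c_l\psi_l\Big\|\le\|\Phi^\top c\|+\sum_{l\notin\mathcal B}|c_l|\,\|\psi_l\|\le\|\Phi^\top c\|+n\sqrt{k_2}\,\|M_{01}(c)\|_F .$$
Since $k_2\le n$, the first inequality of the lemma follows.

The vectors $\phi_j$ are independent, with $\mathbb E\phi_j\phi_j^\top=I$ and $\|\phi_j\|^2=m$. The matrix Chernoff bound gives the second inequality, except with probability $m\exp(-n/(8m))$. By (11), this is at most $0.04\,\delta$ for large $n$. ∎

*Proof of Lemma 6.* Let $X_0$ be a copy of $X$. Let $V_1,\dots,V_N$ be uniform on $[0,1]$, with all these variables independent. Put
$$X'=X_0+\sum_{l=1}^N\frac{V_l}{\lambda_l},\qquad U_i=\lambda_i\Big(X_0+\sum_{l\le i}\frac{V_l}{\lambda_l}\Big)\bmod1 .$$
Given $X_0,V_1,\dots,V_{i-1}$, the variable $U_i$ is a fixed shift of $V_i$ modulo $1$. So the $U_i$ are independent and uniform. Modulo $1$, the number $\lambda_iX'$ differs from $U_i$ by at most $\sum_{l>i}\lambda_i/\lambda_l\le2/L$.

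Finally, $X'-X_0$ is independent of $X_0$ and lies in $[0,2/L]$. So the laws of $X'$ and $X$ are at total variation distance at most $2/L$. Couple them so that $X=X'$ with probability at least $1-2/L$. ∎

*Proof of Theorem 5.* The neuron counts follow from the definitions and (11). The number of trainable parameters is
$$(k_0+k_1)(k_1+1)+m=(1+\eta)n+\eta n+O(m)\le(1+3\eta)n .$$

We next compare the phases (2) with independent uniform phases.

For smoothed inputs, the $h_j$ are independent Gaussians of variance $1$. Apply Lemma 6 to each of them, with multipliers $L,L^2,L^3$. The total failure probability is at most $2n/L$.

For worst-case inputs, we have
$$\Pr\big[|\omega^\top(x_i-x_j)|<\Delta n^{-3}\big]\le n^{-3}\quad(i\neq j),\qquad\Pr\big[|\omega^\top x_j|>n\big]\le n^{-2}.$$
Except with probability $2/n$, none of these events occurs. The numbers $\exp(\kappa(\omega^\top x_j+n))$ are then at least $1$, and any two differ by a factor of at least $L^3$. Multiply each by $L$, $L^2$ and $L^3$, and sort the resulting $3n$ numbers. They satisfy the hypothesis of Lemma 6, which we apply with $X=\zeta$.

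In both settings, except with probability at most $\delta/2$, all $3n$ phases are within $2n^{-10}$ of independent uniform phases. All frequencies in (1) are at most $n^3$. So each feature, and each product of two features, is within $O(n^{-7})$ of its ideal value.

The linear maps $c\mapsto M_{01}(c)$ and $c\mapsto\Phi^\top c$ are given by matrices with $O(n^2)$ entries. They therefore differ from their ideal versions by $O(n^{-6})$ in operator norm. By Lemma 5, with probability at least $1-\delta$, the actual features satisfy (R1) and the second inequality of (R2) with $K=n^3$.

The remaining conditions hold for all phases. We have $\|z_j\|^2=k$ and $\|\phi_j\|^2=m$. Since one side feature is the constant $1$,
$$|\operatorname{tr}M(c)|=k\Big|\sum_jc_j\Big|\le k\|\Phi^\top c\| .$$
A product of two base features is a trigonometric polynomial in $t_j$ of degree at most $k_0$, with $L^2$ norm at most $\sqrt2$. So it is a combination of the first $2k_0+1$ side features, with a coefficient vector of norm at most $\sqrt2$. Hence $\|M_{00}(c)\|\le\sqrt2\,k_0\|\Phi^\top c\|$.

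The features are thus $K$-closed for every $K\ge n^3$, on an event that does not involve the labels. Lemma 1 gives the first statement. Theorem 4(a) with $K=n^3+\|\theta_0\|$ gives the second. ∎

### C.3 Proof of Theorem 6

*Proof.* Let $k_0=\lceil\sqrt{n/\eta}\,\rceil$ and $k_1=\lceil\sqrt{\eta n}\,\rceil$, so that $k_0k_1\ge n$. Let $\nu$ be the least integer with $\binom\nu P\ge k_0$. As $n\to\infty$ with $p$ and $\eta$ fixed, we have $k_0\sim\nu^P/P!$. So $\nu$ has order $n^{1/(2P)}$, and $2\nu\le n^{1/p}\le d$ for large $n$.

For a set $S$ of $P$ coordinates, let $z_S(x)=\big(\sum_{i\in S}x(i)\big)^P$, where $x(i)$ is the $i$-th coordinate of $x$. The base features are the $z_S$ for $k_0$ distinct sets $S\subset[\nu]$. The gates are the $z_{S'}$ for $k_1$ distinct sets $S'\subset\{\nu+1,\dots,2\nu\}$.

**Size of the network.** Products of base features are forms of degree $2P$ in $\nu$ variables. So the space $\{M_{00}(c):c\in\mathbb R^n\}$ has dimension at most
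$$D=\binom{\nu+2P-1}{2P}\sim k_0^2\Big/\binom{2P}{P}.$$
We have $\binom{2P}P>2^P\ge8/\eta^4$ and $k_1\sim\eta k_0$. Hence $q=\lceil\sqrt{8D}\,\rceil\le\eta k_1$ for large $n$. Take $r=k_1+q$. The stated bounds on $k$ and $r$ hold, and the number of trainable parameters is
$$kr+1\le(1+o(1))(1+\eta)^2n\le(1+3\eta)n .$$

**Regularity.** Fix $j$ and condition on the other samples. Since $k_0k_1\ge n$, there is a matrix $\Xi$ with $\|\Xi\|_F=1$ that is orthogonal to $a_lb_l^\top$ for all $l\ne j$. Write $\bar x_j=x_j+\sqrt v\,\omega$ with $\omega\sim\mathcal N(0,I)$. Then $Y=a_j^\top\Xi b_j$ is a polynomial in $\omega$ of degree at most $2P$.

For a base set $S$ and a gate set $S'$, the monomial $\prod_{i\in S\cup S'}\omega(i)$ occurs only in the product $z_Sz_{S'}$. Its coefficient in $Y$ is $(P!)^2v^P\,\Xi_{SS'}$. This monomial has second moment $1$. It is orthogonal to every other monomial of degree at most $2P$, because any such monomial omits one of its variables. Therefore $\mathbb EY^2\ge v^{2P}$.

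By anti-concentration, $|Y|\ge v^Pn^{-6P}$, except with probability $O(P)n^{-3}$. A union bound over $j$ and (10) show that, with probability $1-O(1/n)$,
$$\|c\|\le v^{-P}n^{6P+1}\|M_{01}(c)\|_F\qquad\text{for all }c .$$
This gives (R1). On the same event,
$$\phi_1=\|z_1\|^2\ge\|a_1\|\,\|b_1\|\ge v^Pn^{-6P}.$$
Since $m=1$ and $\operatorname{tr}M(c)=\Phi^\top c$, both parts of (R2) follow.

With probability $1-O(1/n)$, the first $2\nu$ coordinates of all inputs are at most $n$ in modulus. Then $\|z_j\|$ and $\phi_j$ are at most $n^{O(P)}$. So the features are $K$-regular with $K=(n/v)^{O(P)}+\|\theta_0\|$, and Theorem 4(b) completes the proof. ∎
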